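# What does it cost to observe only a few states in a POMDP?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equipping $B$ of the $n$ non-goal states of a Markov decision process (MDP) with location sensors yields a partially observable MDP (POMDP). We study how much this increases the expected cost of reaching the goal, assuming that the goal is reachable from every state. Suppose that every step costs one and that the MDP is *balanced*, meaning that uniformly random play over its $k$ actions is doubly substochastic. This covers slippery mazes of every dimension. We give a polynomial-time algorithm that places $B$ sensors and returns a positional strategy within a factor $1+4kn/(B+1)$ of the fully observable optimum. The order $kn/B$ is optimal in the worst case, even for strategies with unbounded memory. Unless P = NP, it is also the best possible approximation ratio for the value of an optimal placement. The algorithm rests on a rounding theorem that needs neither balance nor unit costs. That theorem also gives an exact graph-preserving relaxation of positional sensor selection with priced sensors and a full-support default action distribution. Finally, in slippery mazes with an invertible slip matrix, sensors scattered at random with any constant density lose only a constant factor in expectation.

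## 1 Introduction

POMDPs describe agents that must act without knowing the exact state of their environment. Usually, what the agent can see is part of the input. Konsta, Lluch Lafuente, and Matheja [15] made it a design decision. In their *sensor selection problem* (SSP), a designer puts sensors on a limited number of states. The agent learns its location at those states and sees nothing elsewhere.

Consider an agent on a line of $n$ cells with a goal in the middle. With a sensor in every cell, it needs on the order of $n$ steps. Moving at random, it needs on the order of $n^2$. If $B$ evenly spaced sensors point towards the goal and the agent moves at random between them, it needs on the order of $n^2/B$ steps. On a line, sparse sensing thus costs a factor of about $n/B$.

This argument works because the agent cannot get around a sensor. In a maze with open rooms and slippery moves, it can. Moreover, an ill-chosen set of signs pointing along shortest paths can slow a random walk down superpolynomially [5]. Does the factor $n/B$ survive? Can suitable sensors be found efficiently? Would memory, or a cleverer algorithm, do better?

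**The problem.** We ask for the best guarantee achievable with $B$ location sensors, relative both to full observability and to the best placement of $B$ sensors. As in [15], rewards are costs to be minimized. We assume throughout that the goal is reachable from every state.

**Contributions.** Let $n$ be the number of non-goal states and $k$ the number of actions.

1. We prove a rounding theorem (Section 3). A fully observing positional strategy can be replaced by independently placed sensors with no loss in expected reward. The probability of placing a sensor at a state depends only on how far the strategy deviates there from a full-support default. This yields a graph-preserving relaxation of SSP, which is exact when sensors have prices and exact up to a bicriteria loss under a hard budget.
2. For balanced MDPs with unit rewards, we place $B$ sensors in polynomial time so that a positional strategy is within a factor $1+4kn/(B+1)$ of full observability (Section 4.1). A weighted version holds without these two assumptions.
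3. In $d$-dimensional slippery mazes with an invertible slip matrix, random sensors of density $\rho$ lose a factor $O(\rho^{-d-1})$ in expectation (Section 4.2). The placement does not depend on the start or the goal.
4. The order $kn/B$ is optimal for balanced MDPs with unit rewards in two senses (Section 5). Some instances force it on all history-dependent strategies. It is also NP-hard to distinguish such instances from those in which $B$ sensors lose nothing.

**Related Work.** Konsta et al. [15] reduce positional SSP to the existential theory of the reals through parametric Markov chains with Boolean-typed parameters. They ask whether techniques for graph-preserving models [14] can be applied to such chains. Theorem 2 provides a reduction to graph-preserving models for SSP. Zvizdenco et al. [18] improve the encodings and add enumeration heuristics. Chatterjee et al. [9] synthesize sensors for almost-sure reachability. Approximation guarantees are known for submodular estimation objectives [16], whereas sensor selection for general mixed-observable MDPs is hard to approximate [6]. We know of no earlier guarantee like Corollary 1 for stochastic MDPs.

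For $B=0$ and deterministic mazes, Corollary 1 recovers the classical hitting-time bound of Aleliunas et al. [1] up to a constant. In *biased random walks* [4,8,13], a controller intervenes at random times rather than at fixed places. Theorem 1 transfers bounds for positional controllers from that model to static sensors. Boczkowski et al. [7] study advice that is random in space on trees.

Several ingredients are known. Splitting a randomized strategy at one state is a standard device; see Feinberg and Rothblum [12]. Our addition is a bound on the splitting probability that does not depend on the rest of the MDP. Mixing occupation measures is standard for constrained MDPs [2], and our hardness gadget adapts the partition systems of Feige [11].

## 2 Preliminaries

### 2.1 Markov Decision Processes

**Definition 1 (MDP).** An MDP $M=(S,I,G,\mathit{Act},P,\mathit{rew})$ consists of a finite set of states $S$, goal states $G\subseteq S$, a non-empty set of initial states $I\subseteq N:=S\setminus G$, a finite set of actions, transition probabilities $P(s,a)(s')$, and rewards $\mathit{rew}\colon N\to\mathbb Q_{\ge0}$.

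Probabilities in the input are rational. We write $n=|N|$ and $k=|\mathit{Act}|\ge2$, and $\iota$ for the uniform distribution on $I$. The MDP has *unit rewards* if $\mathit{rew}\equiv1$.

*Standing assumption.* From every state, some path of positive probability leads to $G$.

For a strategy $\sigma$, let $J(\sigma)$ be the expected reward collected before reaching $G$, starting from $\iota$. We set $J(\sigma)=\infty$ if $G$ is missed with positive probability. The fully observable optimum $\mathsf{Opt}=\inf_\sigma J(\sigma)$ is attained by a deterministic positional strategy that is computable in polynomial time [10].

A *lottery* is a distribution over actions. A *positional* strategy assigns a lottery $\sigma(s)$ to each $s\in N$ and induces a substochastic matrix $P_\sigma$ on $N$. It is *proper* if it reaches $G$ almost surely from every state. In that case,
$$J(\sigma)=\iota\,(\mathrm{Id}-P_\sigma)^{-1}\mathit{rew},$$
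so $J$ is continuous at $\sigma$. By the standing assumption, a positional strategy is proper if all its lotteries have full support. We denote the uniform lottery by $\mathrm u$.

*Example 1.* The line of [15] has cells $s_0,\dots,s_4$, goal $s_2$, and actions left and right. All non-goal cells are initial and rewards are unit. If moves never fail, then $\mathsf{Opt}=3/2$, while playing $\mathrm u$ everywhere gives reward $5$.

### 2.2 Location Sensors

**Definition 2 (Location POMDP).** Given a *sensor set* $D\subseteq N$, the agent observes $s$ in each state $s\in D$, a goal symbol in $G$, and $\bot$ elsewhere. An *observation-based strategy* chooses a lottery as a function of all observations so far and its own past actions.

A positional observation-based strategy plays a single *default* lottery $x$ on $N\setminus D$. Let $J_x(D)$ be the infimum of $J$ over such strategies with default $x$. Let $\mathsf{Opt}_B$ be the infimum of $J$ over all sets of at most $B$ sensors and all observation-based strategies, including history-dependent ones. Then
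$$\mathsf{Opt}\le\mathsf{Opt}_B\le J_x(D)\qquad\text{whenever }|D|\le B.$$

## 3 Rounding Strategies to Sensors

Throughout this section, $x$ is a lottery with full support.

### 3.1 The Rounding Theorem

**Definition 3 (Sensor Demand).** The *demand* of a positional strategy $\sigma$ at $s\in N$ is
$$q_\sigma(s)=1-\frac{\min_a \sigma(s)(a)/x(a)}{\max_a \sigma(s)(a)/x(a)}.$$

The demand is $0$ if $\sigma(s)=x$, and it is $1$ if $\sigma(s)$ excludes an action. A strategy that deviates slightly from $x$ everywhere needs a sensor in every state, yet its total demand is small. We show that the demand is what has to be paid for.

Write $\sigma[s\mapsto p]$ for $\sigma$ with its lottery at $s$ replaced by $p$. We identify an action with the lottery that always plays it.

**Lemma 1.** *Let $\sigma$ be proper and $s\in N$. One can compute in polynomial time an action $a^*$ such that $\sigma_1=\sigma[s\mapsto a^*]$ and $\sigma_0=\sigma[s\mapsto x]$ are proper and*
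$$q\,J(\sigma_1)+(1-q)\,J(\sigma_0)\le J(\sigma)\qquad\text{for all }q\in[q_\sigma(s),1].$$

*Proof.* Let $h$ be the probability of visiting $s$. Let $J_0$ be the expected reward collected before the first visit to $G\cup\{s\}$.

Consider an excursion that starts at $s$, plays $a$, and follows $\sigma$ until it is next in $G\cup\{s\}$. Let $c_a\ge0$ be its expected reward, including the initial $\mathit{rew}(s)$, and let $e_a$ be its probability of ending in $G$. These quantities are finite, do not depend on $\sigma(s)$, and can be computed by solving linear systems.

If a lottery $p$ satisfies $p\cdot e>0$, then $\sigma[s\mapsto p]$ is proper. Summing over excursions gives
$$J(\sigma[s\mapsto p])=J_0+h\,\frac{p\cdot c}{p\cdot e}.$$
Since $\sigma$ is proper, $\sigma(s)\cdot e>0$. Since $x$ has full support, also $x\cdot e>0$.

Choose $a^*$ to minimize $c_a/e_a$ among the actions with $e_a>0$. Then $g=c-(c_{a^*}/e_{a^*})\,e$ is a non-negative vector, and
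$$J(\sigma[s\mapsto p])-J(\sigma_1)=h\,\frac{p\cdot g}{p\cdot e}\ge0 .$$
Let $m_-$ and $m_+$ be the minimum and maximum in Definition 3, so that $m_-x\le\sigma(s)\le m_+x$. Then
$$J(\sigma)-J(\sigma_1)\ \ge\ \frac{m_-}{m_+}\,h\,\frac{x\cdot g}{x\cdot e}\ \ge\ (1-q)\bigl(J(\sigma_0)-J(\sigma_1)\bigr).\qquad\square$$

**Theorem 1 (Rounding).** *Let $\sigma$ be a proper positional strategy and $x$ a full-support lottery.*

*(a) If $D$ contains each $s\in N$ independently with probability at least $q_\sigma(s)$, then $\mathbb E[J_x(D)]\le J(\sigma)$.*

*(b) Given rational $\sigma$, $x$, and prices $\lambda_s\ge0$, one can compute in polynomial time a set $D$ and a positional strategy $\sigma'$ that equals $x$ outside $D$ and satisfies*
$$J(\sigma')+\sum_{s\in D}\lambda_s\ \le\ J(\sigma)+\sum_{s\in N}\lambda_s\,q_\sigma(s).$$

*Proof.* Process the states one at a time, applying Lemma 1 to the current strategy. Continue with $\sigma_1$ if the state receives a sensor and with $\sigma_0$ otherwise. The strategy stays proper, and unprocessed states keep their lotteries and hence their demands. The final strategy equals $x$ outside $D$.

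For (a), the event $s\in D$ is independent of all earlier decisions. By Lemma 1, the expectation of $J$ never increases.

For (b), place a sensor at $s$ iff $J(\sigma_1)+\lambda_s<J(\sigma_0)$. The smaller of these two numbers is at most their average with weights $q_\sigma(s)$ and $1-q_\sigma(s)$. By Lemma 1, that average exceeds the current reward by at most $\lambda_sq_\sigma(s)$. Summing over $s$ gives the inequality. Every lottery that occurs is an input lottery or a single action, so all numbers have polynomial size. $\square$

The action at a sensor is chosen during the rounding. It need not be optimal for the fully observable MDP.

*Example 2 (cntd.).* Let $x=\mathrm u$, and let $\sigma$ differ from $\mathrm u$ only in $s_1$, where it moves right with probability $2/3$. Then $J(\sigma)=17/4$ and $q_\sigma(s_1)=1/2$. A sensor at $s_1$ gives reward $14/4$, and no sensor gives $20/4$. Hence Theorem 1(a) holds with equality.

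*Intermittent sensing.* Suppose a positional agent sees its state with probability $\rho$ in each step and otherwise plays $\mathrm u$. Its demand is at most $k\rho$ everywhere. Static sensors placed at random with density $\min\{1,k\rho\}$ therefore do at least as well in expectation, whatever the goal and the rewards are.

### 3.2 A Graph-Preserving Relaxation

In the encoding of [15], a sensor *overrides* the default. We let it *veto* instead. The agent draws an action from $x$ and consults its sensor with probability $y_s$. If consulted, the sensor rejects action $a$ with probability $z_{s,a}$, and the agent then draws again at no cost.

**Definition 4 (Veto Chain).** The *veto chain* of $M$ is a parametric Markov chain with parameters $y_s,z_{s,a}\in(0,1)$. Each $s\in N$ collects its reward and moves to a new state $\hat s$ of reward zero, whose transitions are
$$P(\hat s,\hat s)=\sum_a x(a)\,y_sz_{s,a},\qquad P(\hat s,s')=\sum_a x(a)(1-y_sz_{s,a})\,P(s,a)(s').$$

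All instantiations have the same graph. The expected reward of the chain is $J(\sigma_{y,z})$, where $\sigma_{y,z}(s)(a)$ is proportional to $x(a)(1-y_sz_{s,a})$.

**Theorem 2 (Exact Relaxation).** *Let $x$ have full support.*

*(a) For all prices $\lambda_s\ge0$,*
$$\min_{D\subseteq N}\Bigl(J_x(D)+\sum_{s\in D}\lambda_s\Bigr)=\inf_{y,z}\Bigl(J(\sigma_{y,z})+\sum_{s\in N}\lambda_sy_s\Bigr).$$

*(b) Let $B,\Delta,\varepsilon>0$ be rational. From a rational instantiation with $\sum_sy_s\le B$ and reward at most $\mathsf{Opt}+\Delta$, one can compute in polynomial time at most $(1+\varepsilon)B$ sensors and a positional strategy with reward at most $\mathsf{Opt}+(1+1/\varepsilon)\Delta$.*

*Proof.* All factors $1-y_sz_{s,a}$ lie in $[1-y_s,1]$. The demand of $\sigma_{y,z}$ at $s$ is therefore at most $y_s$, and Theorem 1(a) gives "$\le$" in (a).

Conversely, let $\sigma$ be positional, have finite reward, and equal $x$ outside $D$. Playing $x$ in all states that $\sigma$ never visits makes it proper without changing its reward. Set $y_s=1$ on $D$ and $y_s=0$ elsewhere, and put
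$$z_{s,a}=1-\frac{\sigma(s)(a)/x(a)}{\max_b\sigma(s)(b)/x(b)}.$$
The map $(y,z)\mapsto\sigma_{y,z}$ extends continuously to this boundary point, where its value is $\sigma$. Continuity of $J$ gives "$\ge$".

For (b), apply Theorem 1(b) with all prices equal to $\lambda=\Delta/(\varepsilon B)$. This yields
$$\bigl(J(\sigma')-\mathsf{Opt}\bigr)+\lambda|D|\ \le\ \Delta+\lambda B=(1+1/\varepsilon)\Delta=\lambda(1+\varepsilon)B .$$
Both terms on the left are non-negative, so each is bounded by the right-hand side. $\square$

If $I=N$, every positional strategy with finite reward is proper. By continuity, full-support defaults then approach the positional optimum. Treating $x$ as a further parameter thus covers all positional strategies. The relaxation is not convex in general, so the next section constructs good strategies for Theorem 1 directly.

## 4 Sensor Placement with Guarantees

From now on, the default is $x=\mathrm u$. We start from the expected visit counts of a good strategy and add a large amount of nearly blind motion that obeys flow conservation. This dilutes the demand, while the reward grows by at most the cost of the added motion.

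**Lemma 2.** *Let $F\colon N\times\mathit{Act}\to(0,\infty)$ and write $F(s)=\sum_aF(s,a)$. Suppose that*
$$\iota(s')+\sum_{s\in N,\,a}F(s,a)\,P(s,a)(s')\le F(s')\qquad\text{for all }s'\in N.\tag{1}$$
*Then $\sigma(s)(a)=F(s,a)/F(s)$ is proper, and*
$$J(\sigma)\le\sum_sF(s)\,\mathit{rew}(s),\qquad q_\sigma(s)=1-\frac{\min_aF(s,a)}{\max_aF(s,a)}.$$

*Proof.* The strategy has full support, so it is proper. For the row vector $\nu=(F(s))_s$, condition (1) reads $\iota+\nu P_\sigma\le\nu$. By induction, $\sum_{j<m}\iota P_\sigma^j\le\nu$ for all $m$. Thus $\nu$ bounds the expected visit counts of $\sigma$. The formula for the demand is Definition 3. $\square$

If a deterministic positional strategy $\sigma^*$ has finite reward and expected visit counts $\mu$, then
$$F^*(s,a)=\mu(s)\cdot[a=\sigma^*(s)]$$
satisfies (1) with equality.

### 4.1 Placement under a Budget

**Definition 5 (Volume and Balance).** Let $P_{\mathrm u}$ be the matrix on $N$ induced by playing $\mathrm u$ everywhere. The *volume* of $M$ is
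$$W=\min\Bigl\{\sum_{s\in N}\pi(s)\,\mathit{rew}(s)\ \Bigm|\ \pi\ge\mathbf 1,\ \ \pi P_{\mathrm u}\le\pi\Bigr\}.$$
The MDP is *balanced* if every column sum of $P_{\mathrm u}$ is at most one.

This linear program is feasible, as $\pi=\mathbf 1(\mathrm{Id}-P_{\mathrm u})^{-1}$ shows. A balanced MDP with unit rewards has $W=n$.

**Definition 6 (Slippery Maze).** A *slippery maze* is a finite connected subgraph of the lattice $\mathbb Z^d$, with $2d$ actions and unit rewards. Its *slip matrix* $Q\ge0$ is indexed by actions and the $2d$ unit vectors, and all its row and column sums equal some $p\in(0,1]$. Action $a$ attempts the step $e$ with probability $Q(a,e)$. The agent stays put if no step is attempted or the edge is missing.

Under $\mathrm u$, each edge is crossed with probability $p/(2d)$ in either direction, so slippery mazes are balanced. The line, grid, and maze benchmarks of [15], apart from the variant with a sink, have $Q=p\cdot\mathrm{Id}$. Other balanced MDPs include Eulerian digraphs, with missing actions treated as self-loops, and MDPs whose actions apply random permutations to the states.

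The next theorem also allows a set $A$ of states to receive sensors outside the budget.

**Theorem 3 (Placement).** *Let $A\subseteq N$ and $B\in\mathbb N$. Let $\sigma^*$ be a deterministic positional strategy with finite reward $\mathsf{Opt}+\Delta$, and let $H$ be its expected number of steps in $N\setminus A$. One can compute in polynomial time a sensor set $D$ with $|D\setminus A|\le B$ and a positional observation-based strategy with reward at most*
$$\mathsf{Opt}+2\Delta+\frac{4kHW}{B+1}.$$

*Proof.* If $H=0$, take $D=A$ and follow $\sigma^*$ there. If $W=0$, all rewards are zero and no sensor is needed.

Otherwise, let $\pi$ attain the volume, let $\mu$ and $F^*$ belong to $\sigma^*$, and put
$$\gamma=\frac{2kH}{B+1},\qquad F(s,a)=F^*(s,a)+\frac{\gamma\,\pi(s)}{k}.$$
Since $\pi P_{\mathrm u}\le\pi$, this $F$ satisfies (1). Lemma 2 yields a strategy $\sigma$ with $J(\sigma)\le\mathsf{Opt}+R$, where $R=\Delta+\gamma W$. Its demands satisfy
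$$\sum_{s\in N\setminus A}q_\sigma(s)=\sum_{s\in N\setminus A}\frac{k\mu(s)}{\gamma\pi(s)+k\mu(s)}<\frac{kH}{\gamma}=\frac{B+1}{2}.$$

Apply Theorem 1(b) with price $0$ on $A$ and price $\lambda=2R/(B+1)$ elsewhere. We obtain
$$\bigl(J(\sigma')-\mathsf{Opt}\bigr)+\lambda\,|D\setminus A|<2R .$$
Both terms on the left are non-negative. Hence $|D\setminus A|<B+1$ and $J(\sigma')\le\mathsf{Opt}+2R$. $\square$

Taking $A=\emptyset$ and an optimal $\sigma^*$ gives our main guarantee.

**Corollary 1.** *For every balanced MDP with unit rewards and every $B\ge0$, one can compute in polynomial time at most $B$ sensors and a positional observation-based strategy with reward at most*
$$\Bigl(1+\frac{4kn}{B+1}\Bigr)\,\mathsf{Opt}.$$
*In particular, this approximates the history-dependent optimum $\mathsf{Opt}_B$ within the same factor.*

Theorem 3 gives more when good routes can be concentrated on a small set $A$. In the setting of Corollary 1, if $\Delta\le\varepsilon\,\mathsf{Opt}$ and $H\le\varepsilon^2\,\mathsf{Opt}$, then $|A|+4k\varepsilon n$ sensors achieve $(1+3\varepsilon)\mathsf{Opt}$.

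For some models, the approximation ratio can also be bounded independently of $n/B$.

**Corollary 2.** *Suppose that rewards are unit, $I=N$, $|G|=1$, and every action has a doubly stochastic matrix on $S$. Then the algorithm of Corollary 1 achieves reward at most $(1+12k\,\mathsf{Opt})\cdot\mathsf{Opt}_B$.*

*Proof.* Fix at most $B$ sensors $D$ and an observation-based strategy. Until the first time $T$ at which the agent is in $D\cup G$, it sees only $\bot$. It therefore follows a possibly random action sequence that is independent of the states.

Under any fixed action sequence, run without stopping, every state has probability at most $1/n$ at every time. Hence $\Pr(T\ge j)\ge1-j(B+1)/n$. Summing the positive terms over $j\ge1$ gives $\mathbb E[T]\ge\frac12\bigl(\frac n{B+1}-1\bigr)$.

It follows that $n/(B+1)\le2\,\mathsf{Opt}_B+1\le3\,\mathsf{Opt}_B$. Substitute this into Corollary 1. $\square$

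### 4.2 Placement before the Goal Is Known

In mazes, a constant fraction of the cells suffices for a constant factor even when the cells are chosen at random.

**Theorem 4 (Random Placement).** *Fix $d$ and an invertible slip matrix $Q$. There is a constant $C$ with the following property. In any slippery maze with these parameters, let each cell receive a sensor independently with probability $\rho\in(0,1]$. Then, for every choice of initial and goal states,*
$$\mathbb E[J_{\mathrm u}(D)]\le C\rho^{-d-1}\,\mathsf{Opt}.$$

*Proof.* Let $\mu$ and $F^*$ belong to an optimal deterministic positional strategy, so that $\sum_s\mu(s)=\mathsf{Opt}$. Put
$$\kappa=p\max_a\sum_e|Q^{-1}(e,a)|,\qquad\theta=\frac{\rho}{4\kappa}.$$
Since $p\,\mathbf 1Q^{-1}=\mathbf 1$, we have $\kappa\ge1$. For $s\in\mathbb Z^d$, define
$$w(s)=\sum_{v\in N}\mu(v)\exp(-\theta\|s-v\|_1),\qquad m(s,e)=\min\{w(s),\,w(s+e)\},$$
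$$g(s,a)=p\sum_e m(s,e)\,Q^{-1}(e,a).$$
Then $w>0$, and $w\ge\mu$ on $N$. Moreover, $(1-\theta)w(s)\le m(s,e)\le w(s)$, which implies
$$|g(s,a)-w(s)|\le\kappa\theta\,w(s)=\rho\,w(s)/4.$$

The flow that $g$ sends along an edge from $s$ to $s+e$ is $\sum_ag(s,a)Q(a,e)=p\,m(s,e)$. This equals the flow in the opposite direction. Thus $g$ conserves flow at every cell, and discarding the flow out of goal cells only lowers inflows. Consequently, $F=F^*+(2/\rho)\,g$ satisfies (1). It also satisfies
$$\Bigl(\frac2\rho-\frac12\Bigr)w(s)\le F(s,a)\le\Bigl(\frac2\rho+\frac32\Bigr)w(s).$$

Lemma 2 now gives a strategy $\sigma$ whose demand is at most $\rho$ everywhere. Since $\sum_{j\in\mathbb Z}\exp(-\theta|j|)\le1+2/\theta\le9\kappa/\rho$, we get
$$J(\sigma)\le\frac{7d}{\rho}\sum_{s\in N}w(s)\le\frac{7d}{\rho}\Bigl(\frac{9\kappa}{\rho}\Bigr)^d\,\mathsf{Opt}.$$
Theorem 1(a) completes the proof. $\square$

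## 5 Lower Bounds

We now show that Corollary 1 is optimal up to a constant factor. We make no attempt to optimize the constants.

### 5.1 Memory Does Not Help in the Worst Case

**Definition 7 (Ladder).** Let $k=2K$, $L\ge2$, and $\eta=1/(32L)$. The *ladder* has unit rewards and non-goal states $(i,j,\xi)$, with *rung* $i\in\{1,\dots,L\}$, *label* $j\in\{1,\dots,K\}$, and *sign* $\xi\in\{+,-\}$. Rung $0$ is a single goal state, and the states of rung $L$ are initial. In state $(i,j,\xi)$, action $(j',\xi')$ has the following effect:

- If $j'\ne j$, the state does not change.
- If $j'=j$ and $\xi'=\xi$, the agent moves to rung $i-1$.
- If $j'=j$ and $\xi'\ne\xi$, it moves to rung $i-1$ with probability $\eta$ and to rung $\min\{i+1,L\}$ otherwise.

Every move ends in a uniformly random state of the target rung.

The ladder has $n=kL$ and $\mathsf{Opt}=L$. Under $\mathrm u$, the agent makes no move with probability $1-2/k$, moves down with probability $(1+\eta)/k$, and moves up with probability $(1-\eta)/k$. The column sums of $P_{\mathrm u}$ are therefore $1$ on inner rungs, less than $1$ on rung $1$, and $1-2\eta/k$ on rung $L$. In particular, the ladder is balanced.

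**Lemma 3.** *Let $\ell\ge1$ be an integer such that $2\ell$ divides $L$. With at most $kL/(128\ell)$ sensors on the ladder, every observation-based strategy has reward at least $kL\ell/32$.*

Intuitively, an agent without a sensor needs about $K/2$ attempts to find the label, and it then moves in an almost fair random direction. A sparsely equipped stretch of $\ell$ rungs thus takes on the order of $K\ell^2$ steps. The full proof is in Appendix A.

**Theorem 5 (Tightness).** *Let $k$ be even, $B$ a positive multiple of $k$, and $n$ a positive multiple of $128B$. Some balanced MDP with unit rewards, $n$ non-goal states, and $k$ actions satisfies*
$$\mathsf{Opt}_B\ge2^{-12}\,\frac{kn}{B}\,\mathsf{Opt}.$$

*Proof.* Apply Lemma 3 with $L=n/k$ and $\ell=n/(128B)$. Here $L/(2\ell)=64B/k$ is an integer. $\square$

*Why a veto?* Relaxing the override encoding of [15] to $y_s=B/n$ gives a downward drift of at least $B/n$ per step on the ladder. That relaxation therefore promises reward at most $(n/B)\,\mathsf{Opt}$, which is too low by a factor $\Omega(k)$.

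*Why balance?* Take $K=1$, and let a wrong sign send the agent back to rung $L$. With $n/4=L/2$ sensors, at least half of the rungs have none. Each descent then succeeds with probability at most $2^{-L/2}$, so $\mathsf{Opt}_B\ge2^{n/4}$ although $\mathsf{Opt}=n/2$.

### 5.2 Hardness of Approximation

Theorem 5 leaves open whether an algorithm could do better on instances that admit a good placement. We rule this out by a reduction from label cover.

An instance of *label cover* is a bipartite graph $(U,V,E)$ that is regular on each side, with a map $\varphi_{uv}\colon\Sigma_U\to\Sigma_V$ on each edge. A labelling of the vertices satisfies the edge $uv$ if $\varphi_{uv}$ maps the label of $u$ to the label of $v$.

**Proposition 1 ([3,17]; see [11] for regularity).** *For every integer $r\ge2$ there are finite alphabets $\Sigma_U,\Sigma_V$ for which it is NP-hard to distinguish instances where some labelling satisfies all edges from instances where every labelling satisfies at most a $1/r$ fraction.*

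**Theorem 6 (Hardness).** *Fix an even $k$ and a positive multiple $r$ of $2^{20}$. Given a balanced MDP with unit rewards and $k$ actions, and a budget $B$ with $r/2\le n/B\le r$, it is NP-hard to distinguish the following cases:*

- *$B$ sensors and a positional strategy attain $\mathsf{Opt}$;*
- *$\mathsf{Opt}_B\ge2^{-19}\,(kn/B)\,\mathsf{Opt}$.*

*Proof.* Take an instance from Proposition 1. Choose a constant $h\ge1$ with $k^h\ge|\Sigma_U|$, and put $\ell=r/2^{12}$ and $L=2\ell h$.

*Construction.* For each $u\in U$, build a deterministic $k$-ary decision tree in which $h$ consecutive actions select a label in $\Sigma_U$, so that every label can be selected. The internal nodes are states, and the roots are the initial states. Let $n_0$ be the total number of tree states.

For each $v\in V$ and each function $w\colon\Sigma_V\to\{1,\dots,r\}$, add $R=16Ln_0$ ladders of *type* $(v,w)$. Let $Z=|V|\,r^{|\Sigma_V|}R$ be the number of ladders.

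Suppose the last action in the tree of $u$ selects the label $\alpha$. The successor state is determined by four uniform choices:

1. an edge $uv$ at $u$;
2. a function $w$ with $w(\varphi_{uv}(\alpha))=1$;
3. a ladder of type $(v,w)$;
4. a state on its top rung.

Set $B=2ZkL/r$. The construction has polynomial size, and $\mathsf{Opt}=h+L\le2L$. Since $n=n_0+ZkL$ and $n_0\le Z/r$, we have $r/2\le n/B\le r$.

Each tree state has column sum at most $1/k$. The trees add at most $n_0/(Rk)=2\eta/k$ to the column sum of a top-rung state. Hence the MDP is balanced.

*Satisfiable instances.* Fix a labelling that satisfies all edges. Put sensors on all tree states and on all states of those ladders of type $(v,w)$ for which $w$ maps the label of $v$ to $1$. This uses $n_0+ZkL/r\le B$ sensors. An agent that selects the label of $u$ in the tree of $u$ always enters a fully equipped ladder. It therefore attains $\mathsf{Opt}$ with a positional strategy.

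*Instances of value at most $1/r$.* Fix at most $B$ sensors and an observation-based strategy. By regularity, the chosen edge is uniform in $E$ and its endpoint $v$ is uniform in $V$. Let $p_v(\beta)$ be the probability, given $v$, that $\varphi_{uv}(\alpha)=\beta$.

Label each $u$ at random as the strategy does, and label each $v$ by a maximizer of $p_v$. In expectation, this satisfies a fraction $\mathbb E_v[\max_\beta p_v(\beta)]$ of the edges. Hence
$$\mathbb E_v\sum_\beta p_v(\beta)^2\ \le\ \mathbb E_v\max_\beta p_v(\beta)\ \le\ 1/r .$$

Relative to the uniform distribution on ladders, the entered ladder has density
$$f(v,w)=r\sum_\beta p_v(\beta)\,[w(\beta)=1].$$
The values $w(\beta)$ are independent under that distribution, so
$$\mathbb E[f^2]=1+(r-1)\,\mathbb E_v\sum_\beta p_v(\beta)^2\le2 .$$

Call a ladder *dense* if it has more than $16B/Z=kL/(128\ell)$ sensors. At most a $1/16$ fraction of the ladders are dense. By Cauchy–Schwarz, the agent enters a dense ladder with probability at most $\sqrt{2/16}<1/2$.

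In any other ladder, Lemma 3 applies conditionally on the ladder and the preceding history. The reward is therefore at least
$$\frac{kL\ell}{64}\ \ge\ \frac{k\ell}{128}\,\mathsf{Opt}\ =\ 2^{-19}kr\,\mathsf{Opt}\ \ge\ 2^{-19}\,\frac{kn}{B}\,\mathsf{Opt}.\qquad\square$$

## 6 Conclusion and Future Work

For balanced MDPs with unit rewards, the worst-case loss from using only $B$ location sensors is a factor of order $kn/B$. A positional strategy computed in polynomial time achieves this factor. Memory does not improve its order in the worst case, and neither does any efficient algorithm unless P = NP. The underlying rounding theorem applies to every MDP in which the goal is always reachable.

Our hard instances rely on irreversible choices, so slippery mazes may admit a much better approximation ratio. We also do not know the optimal exponent in Theorem 4. Finally, we have run no experiments, and it remains to be seen how well parameter synthesis tools perform on the veto chain.

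## A Proof of Lemma 3

Fixing the strategy's random choices in advance, we may assume that it is deterministic. We may also assume that its reward is finite.

*Blocks.* For $c=\ell,3\ell,\dots,L-\ell$, the *block* with centre $c$ consists of the rungs $i$ with $|i-c|<\ell$. These $L/(2\ell)$ blocks are disjoint and avoid rungs $0$ and $L$. Call a block *sparse* if it has at most $K/16=k/32$ sensors. At most $L/(4\ell)$ blocks are not sparse, so at least $L/(4\ell)$ are sparse.

The agent passes every centre on its way to the goal. For each sparse block, consider the period from the first arrival at its centre until the agent leaves the block. These periods are disjoint. It suffices to show that each has expected length at least $K\ell^2/4$, because
$$\frac{L}{4\ell}\cdot\frac{K\ell^2}{4}=\frac{kL\ell}{32}.$$

*One visit.* Fix a sparse block. Call label $j$ *exposed* on rung $i$ if $(i,j,+)$ or $(i,j,-)$ has a sensor. Let $b_i\le K/16$ be the number of exposed labels on rung $i$.

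Condition on the entire past up to a move into rung $i$. The new label and sign are uniform and independent of that past. If the label is not exposed, the agent sees only $\bot$ until its next move. It therefore follows the same action sequence for all unexposed labels and both signs. This has two consequences.

First, distinct unexposed labels are first tried at distinct times. The expected duration of the visit is thus at least
$$\frac{1+2+\dots+(K-b_i)}{K}\ \ge\ \frac{(15/16)^2K}{2}\ \ge\ \frac{2K}{5}.\tag{2}$$

Second, for an unexposed label, the sign played is correct with probability exactly $1/2$. Hence the probabilities of moving down and up differ by at most $\beta_i=b_i/K+2\eta$. Summing over the block gives
$$\sum_i\beta_i\le\frac1{16}+2\eta L=\frac18 .$$

*Counting visits.* For $|i-c|\le\ell$, define
$$\Phi(i)=(i-c)^2-3\ell\sum_{i'}\beta_{i'}\,|i-i'|,$$
where $i'$ ranges over the block. Consecutive values of $\Phi$ differ by at most $2\ell+3\ell/8\le3\ell$. For $i$ in the block,
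$$\frac{\Phi(i+1)+\Phi(i-1)}{2}-\Phi(i)=1-3\ell\beta_i .$$
The bias of the move contributes at most a further $3\ell\beta_i$. Each move therefore increases $\Phi$ by at most $1$ in conditional expectation.

On the other hand,
$$\Phi(c\pm\ell)-\Phi(c)\ \ge\ \ell^2-\frac{3\ell^2}{8}=\frac{5\ell^2}{8}.$$
By optional stopping, the period contains at least $5\ell^2/8$ visits in expectation. Whether a visit occurs is determined before its label and sign are drawn, so (2) applies to each of them. The expected length of the period is thus at least
$$\frac{2K}{5}\cdot\frac{5\ell^2}{8}=\frac{K\ell^2}{4}.\qquad\square$$
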